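# Sparsified Newton Step: The Memory Needed for Logarithmic Regret on Exp-Concave Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Newton Step attains $O(d\log T)$ regret on exp-concave functions, where $d$ is the dimension and $T$ the horizon, but it stores a $d\times d$ matrix. How much memory logarithmic regret actually requires has remained unknown. We determine it, up to logarithmic factors, for every gradient sparsity $s\le d$: the answer is $sd$ bits. On one side, we give a deterministic algorithm with $\widetilde O(sd)$ bits and a data-dependent $O(d\log T)$ regret bound. It rests on the principle behind SAdam, that a square-root-free preconditioner may forget as long as it obeys two one-sided conditions. On the other side, for every $\varepsilon>0$, a learner whose memory is smaller by a polylogarithmic factor suffers regret $T^{1/2-\varepsilon}$, already for the square loss. Below the threshold, online gradient descent is therefore essentially optimal. The threshold stays the same for randomized, improper learners facing an oblivious adversary.

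## 1 Introduction

In Online Convex Optimization (OCO), a learner repeatedly picks a point $\mathbf x_t$ in a convex set $\mathcal D\subseteq\mathbb R^d$, after which an adversary discloses a convex loss $f_t$. Performance over $T$ rounds is measured by the regret
$$R(T):=\sum_{t=1}^T f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal D}\sum_{t=1}^T f_t(\mathbf x).$$
Online Gradient Descent (OGD) guarantees $O(\sqrt T)$ regret while storing one vector (Zinkevich, 2003). Under strong convexity, a few vectors suffice even for logarithmic regret. This holds for OGD (Hazan et al., 2007) and for diagonal adaptive methods such as SAdam (Wang et al., 2019), whose bound improves further on sparse gradients. However, the losses of linear regression, logistic regression and portfolio selection are not strongly convex. They are only *exp-concave*. For such losses the Online Newton Step (ONS) achieves $O(d\log T)$ regret (Hazan et al., 2007), at the price of storing $d^2$ numbers.

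Much effort has gone into compressing this matrix, but the resulting guarantees are logarithmic only when the gradients are nearly of low rank. Two questions have thus remained open. Is quadratic memory necessary for logarithmic regret? And can it be avoided when each gradient has only $s\ll d$ non-zero entries, as is typical in high dimension? In this paper, we answer both. We first propose the *Sparsified Newton Step* (SNS), which matches the regret of ONS with $\widetilde O(sd)$ bits. Its design comes from the analysis of SAdam: the preconditioner need not be the exact sum of past second moments, provided that its growth is covered by curvature and that it retains a constant fraction of that sum.

Furthermore, we prove that this amount of memory cannot be reduced. With $sd/\mathrm{polylog}(T)$ bits, every learner has regret $T^{1/2-\varepsilon}$. In the dense case, with $d^{2-\varepsilon}$ bits and a horizon polynomial in $d$, the regret is $\Omega(\sqrt T)$, so exp-concavity brings no benefit at all. Finally, we show that neither randomization nor seeing the features before predicting moves the threshold.

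**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\preceq$ for the semidefinite order, and $\|\mathbf x\|_H^2=\mathbf x^\top H\mathbf x$. Projection onto $\mathcal D$ in this norm is $\Pi_{\mathcal D}^H$, and $\Pi_{\mathcal D}=\Pi^I_{\mathcal D}$. We set $\mathbf g_t=\nabla f_t(\mathbf x_t)$ and $\mathbf g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. Logarithms are natural unless marked, $\widetilde O$ hides powers of $\log(dT)$, and $\mathrm{sign}(0)=1$. Throughout, $1\le s\le d$ and $T\ge2$.

## 2 Related Work

We review algorithms with logarithmic regret first, and memory lower bounds second.

ONS follows the direction $-(I+\sum_{j\le t}\mathbf g_j\mathbf g_j^\top)^{-1}\mathbf g_t$, and the regression forecaster of Vovk (2001) and Azoury and Warmuth (2001) keeps a similar matrix. Recent variants of ONS avoid its expensive projection but retain the matrix (Mhammedi and Gatmiry, 2023; arXiv:2612.36679). SC-Adagrad, SC-RMSprop (Mukkamala and Hein, 2017) and SAdam (Wang et al., 2019) store only a diagonal, but they need strong convexity.

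To save memory without strong convexity, Luo et al. (2016) replace the matrix by a low-rank sketch. Feinberg et al. (2023) and Yang et al. (2026) develop such sketches further. The bounds contain a term that grows with the discarded part of the spectrum, and sparse gradients can have a flat spectrum. Calandriello et al. (2017) instead store a sample of the gradients. Their regret bound is inflated by the inverse of the smallest sampling probability.

As for lower bounds, Sharan et al. (2019) show that subquadratic memory increases the sample complexity of regression by a doubly logarithmic factor. Dagan et al. (2019) prove quadratic space bounds for solving a linear prediction problem in one pass. Peng and Rubinstein (2023) settle the tradeoff for prediction with expert advice. Following a question of Woodworth and Srebro (2019), Marsden et al. (2022) show that query-efficient convex minimization needs superlinear memory.

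The closest lower bound is due to Blanchard (2024), for finding a point in a set of inradius $\epsilon$ from a separation oracle. With $d^{1+\theta}$ bits, deterministic algorithms need roughly $\epsilon^{-2(1-\theta)/(1+\theta)}$ queries, and randomized ones roughly $\epsilon^{-2(1-4\theta)}$. Feeding the cuts to an online learner turns $Q$ queries into regret of order $\epsilon Q$. This route gives nothing above about $d^{4/3}$ bits, approaches $\sqrt T$ only as the memory becomes linear, and uses dense gradients. Our bounds give $\sqrt T$ essentially up to $d^2$ bits, and cover every sparsity. We borrow Blanchard's hierarchy of hidden subspaces with periodically redrawn probes. We also use the insight of Marsden et al. that a small memory can hold only a few null vectors of a random matrix.

## 3 Sparsified Newton Step

We present the algorithm and then its guarantee.

### 3.1 The Algorithm

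We begin with the setting. The memory model is the usual one in the lower bound literature cited above.

**Definition 1.** A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave on $\mathcal D$.

**Definition 2.** A learner *uses $M$ bits* if it carries only a state in $\{0,1\}^M$ from one round to the next. Its decision is a measurable function of the state, the index $t$ and a random tape. Its next state is a measurable function of these and $f_t$. The tape and the computation within a round are not charged.

**Assumption 1.** The set $\mathcal D$ is a closed convex subset of the unit ball, and $\|\nabla f_t(\mathbf x)\|\le1$ on $\mathcal D$.

**Assumption 2.** Each $\mathbf g_t$ has at most $s$ non-zero entries.

Under Assumption 1, Lemma 3 of Hazan et al. (2007) states that an $\alpha$-exp-concave loss satisfies, for all $\mathbf u\in\mathcal D$,
$$f_t(\mathbf x_t)-f_t(\mathbf u)\le \mathbf g_t^\top(\mathbf x_t-\mathbf u)-\frac\beta2\big(\mathbf g_t^\top(\mathbf x_t-\mathbf u)\big)^2,\qquad \beta:=\frac12\min\Big\{\alpha,\frac18\Big\}.\tag{1}$$

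Wang et al. (2019) require two things of the second-moment estimate in SAdam (their Conditions 3 and 4). Its increments must be dominated by the curvature of the loss, and it must stay above a constant fraction of the accumulated squared gradients. By (1), the curvature available to us is $\mathbf g_t\mathbf g_t^\top$. We therefore impose the following matrix analogues on a preconditioner $V_t$ with $V_0=0$. The multiples of $I$ leave room for rounding.

**Condition 1.** For all $t\in[T]$, $\;V_t-V_{t-1}\preceq \mathbf g_t\mathbf g_t^\top+\frac1{2T}I$.

**Condition 2.** For all $t\in[T]$, $\;V_t\succeq\frac12\sum_{j\le t}\mathbf g_j\mathbf g_j^\top-\frac12I$.

The diagonal update no longer works, because $\mathrm{diag}(\mathbf g\mathbf g^\top)$ is not dominated by any multiple of $\mathbf g\mathbf g^\top$ once $\mathbf g$ has two non-zero entries. But Condition 1 is one-sided, so $V_t$ may be replaced at any time by a smaller matrix. SAdam spends this freedom on a moving average. We spend it on discarding gradients, using the following result.

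**Lemma 1** (Batson et al., 2012). *For $c>1$ and vectors $\mathbf v_j\in\mathbb R^d$, one can find in deterministic polynomial time weights $w_j\ge0$, at most $\lceil cd\rceil$ of them non-zero, such that*
$$\sum_j \mathbf v_j\mathbf v_j^\top\preceq\sum_j w_j\mathbf v_j\mathbf v_j^\top\preceq\Big(\frac{\sqrt c+1}{\sqrt c-1}\Big)^2\sum_j \mathbf v_j\mathbf v_j^\top .$$

For a list of vectors $B$, let $G(B)=\sum_{\mathbf v\in B}\mathbf v\mathbf v^\top$. Put $L=\lceil\log_2T\rceil$. Apply Lemma 1 with $c=64L^2$, divide the weights by the factor on the right, and absorb their square roots into the vectors. This yields a list $\mathrm{Sparsify}(B)$ of at most $64L^2d$ multiples of vectors of $B$, with
$$\Big(1-\frac1{2L}\Big)G(B)\preceq G(\mathrm{Sparsify}(B))\preceq G(B).\tag{2}$$
Finally, let $\mathrm{Round}$ move every entry toward zero to a multiple of $\omega=1/(32dT^3)$.

> **Algorithm 1: SNS**
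>
> **Initialize:** buckets $B_0,\dots,B_L$ unoccupied, $\tilde{\mathbf x}_1=\mathbf 0$.
>
> **For** $t=1,\dots,T$:
> 1. Play $\mathbf x_t=\Pi_{\mathcal D}(\tilde{\mathbf x}_t)$ and observe $\mathbf g_t$.
> 2. Set $B=\{\mathbf g_t\}$ and $\ell=0$.
> 3. While $B_\ell$ is occupied: set $B=\mathrm{Sparsify}(B\cup B_\ell)$, free $B_\ell$, and increase $\ell$ by one.
> 4. Set $B_\ell=\mathrm{Round}(B)$.
> 5. Let $V_t=\sum_\ell G(B_\ell)$ and $\hat V_t=V_t+I$.
> 6. Set $\tilde{\mathbf x}_{t+1}=\mathrm{Round}\big(\Pi_{\mathcal D}^{\hat V_t}(\mathbf x_t-\beta^{-1}\hat V_t^{-1}\mathbf g_t)\big)$.

Only the buckets and $\tilde{\mathbf x}_{t+1}$ are carried to the next round. Steps 2–4 are the merge-and-reduce scheme of Bentley and Saxe (1980), which is standard for streaming sparsifiers (McGregor, 2014). What matters here is that the error in (2) is one-sided. No merge increases the matrix, which gives Condition 1. No gradient goes through more than $L$ merges, which gives Condition 2.

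### 3.2 Theoretical Guarantees

**Theorem 1.** *Let Assumptions 1 and 2 hold and let every loss be $\alpha$-exp-concave. Then SNS uses $O(sd\log^3T\,\log(dT))$ bits, and*
$$R(T)\le 1+\frac1\beta\sum_{i=1}^d\log\big(1+\|\mathbf g_{1:T,i}\|^2\big)\le1+\frac d\beta\log\Big(1+\frac Td\Big).$$

**Remark 1.** The first bound has the same data-dependent form as that of SAdam, but needs no strong convexity. Nothing is assumed about the spectrum of the gradients. For example, in rating $d$ players from pairwise games under the logistic loss we have $s=2$. SNS then has logarithmic regret with polylogarithmic memory per player, for any schedule of games.

## 4 Lower Bounds

We now show that the memory of SNS is nearly optimal. In this section $\mathcal D$ is the unit ball, and the losses are
$$f_t(\mathbf x)=\tfrac14(\mathbf a_t^\top\mathbf x-y_t)^2,\qquad \|\mathbf a_t\|\le1,\quad \mathbf a_t\text{ is }s\text{-sparse},\quad |y_t|\le1.\tag{3}$$
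They are $\frac12$-exp-concave and satisfy both assumptions. The learner observes the whole pair $(\mathbf a_t,y_t)$. From here on, $C$ is a sufficiently large universal constant.

**Theorem 2.** *Let $P\ge2$ be an integer, let $T\ge d$, and suppose that*
$$d\le M\le\frac{sd}{CP^4\,(T/d)^{1/(P-1)}}.$$
*There is a randomized adversary, choosing a loss of the form (3) after seeing $\mathbf x_t$, against which every learner that uses $M$ bits has*
$$\mathbb E[R(T)]\ge (CP)^{-P/2}\sqrt T.$$
*In particular, every deterministic learner that uses $M$ bits has at least this regret on some fixed sequence.*

Two choices of $P$ give the following consequences.

**Corollary 3.** *Let $M\ge d$ and $T\ge d$. In the setting of Theorem 2:*

1. *Fix $a,b>0$. If $T\le d^a$, $M\le sd^{1-b}$ and $d$ is large enough, then $\mathbb E[R(T)]=\Omega(\sqrt T)$.*
2. *Fix $\varepsilon>0$. If $M\le sd/(\log T)^{4+1/\varepsilon}$ and $T$ is large enough, then $\mathbb E[R(T)]\ge T^{1/2-\varepsilon}$.*

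**Remark 2.** Consider $s=d$ and $T=d^{10}$. With $\widetilde O(d^2)$ bits the regret is $O(d\log d)$. With $d^{1.99}$ bits it is $\Omega(d^5)$, which OGD already achieves with $\widetilde O(d)$ bits.

The adversary of Theorem 2 reacts to the current decision. One might hope to escape it by private randomization, or by using the regression protocol. In that protocol a *forecaster* sees $\mathbf a_t$, predicts any real number $\hat y_t$, and pays $\frac14(\hat y_t-y_t)^2$. The next theorem shows that the threshold does not move.

**Theorem 4.** *Let $P\ge2$ be an integer, $d\le M\le sd/(CP^5)$ and $T\ge CdM(s^2d/M)^{P-1}$. For every randomized forecaster that uses $M$ bits, there is a fixed sequence of the form (3) on which*
$$\mathbb E[R(T)]\ge\frac d{CP^2}\Big(\frac{sd}{CP^5M}\Big)^{P-1}.$$

**Remark 3.** For $P=2$, the bound says that regret times memory is $\Omega(sd^2)$ once $T\ge Cs^2d^2$. Below $d/8$ bits the regret is $\Omega(T/d)$ even for $s=1$ (Appendix H). Hence, at long horizons, regret $O(d\log T)$ requires $\Omega(sd/\log T)$ bits for every $s$. Larger $P$ gives polynomial regret. For $s=d\to\infty$, $M=d^{1+\theta}$ with $\theta<1$, and the smallest admissible $T$, the bound is $T^{(1-\theta)/(2-\theta)-O(1/P)}$.

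## 5 Conclusion and Future Work

For exp-concave losses with $s$-sparse gradients, we have located the memory needed for logarithmic regret at $sd$ bits, up to logarithmic factors. Above this threshold, a sparsified preconditioner satisfying the two SAdam conditions matches ONS. Below it, the regret jumps to nearly $\sqrt T$.

Three questions remain. The logarithmic factors in our upper and lower bounds differ. Against an oblivious adversary, we do not know whether randomized learners below the threshold can beat the exponent $1/2$. Lastly, we have not optimized the time or the workspace that SNS spends within a round.

## A Proof of Theorem 1

**Memory.** Neither Sparsify nor Round increases the trace of $G(B)$ or enlarges a support. So all stored vectors are $s$-sparse, and their squared norms sum to at most $T$. Each non-zero entry, with its position, takes $O(\log(dT))$ bits. There are at most $64L^2(L+1)d$ stored vectors, which gives the memory bound.

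**The two conditions.** By Cauchy–Schwarz, Step 4 changes $G(B)$ in spectral norm by at most
$$2\omega\sqrt d\sum_{\mathbf v\in B}\|\mathbf v\|\le2\omega\sqrt d\,\sqrt{64L^2d\,T}\le\frac1{2T}.$$
Together with the upper bound in (2), this proves Condition 1.

The buckets behave like a binary counter. An occupied $B_\ell$ represents a set $J$ of $2^\ell$ rounds, and these sets partition $[t]$. With $q=1-\frac1{2L}$, we claim that
$$G(B_\ell)\succeq q^\ell\sum_{j\in J}\mathbf g_j\mathbf g_j^\top-\frac{|J|}{2T}I .$$
Indeed, the list $B$ satisfies this with $|J|-1$ in place of $|J|$ after Step 2. By (2) and induction on $t$, it still does after each merge. Rounding accounts for the remaining $\frac1{2T}$. Since $q^L\ge\frac12$, summing over the buckets proves Condition 2.

**Regret.** Fix $\mathbf u\in\mathcal D$, and let $\mathbf x'_{t+1}$ be the point in Step 6 before rounding. Projections are non-expansive, so $\|\mathbf x_{t+1}-\mathbf x'_{t+1}\|\le\omega\sqrt d$ and
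$$\|\mathbf x'_{t+1}-\mathbf u\|_{\hat V_t}^2\le\|\mathbf x_t-\mathbf u\|^2_{\hat V_t}-\frac2\beta\mathbf g_t^\top(\mathbf x_t-\mathbf u)+\frac1{\beta^2}\|\mathbf g_t\|^2_{\hat V_t^{-1}}.$$
As $\|\hat V_t\|\le T+1$, replacing $\mathbf x'_{t+1}$ by $\mathbf x_{t+1}$ on the left costs at most $4(T+1)\omega\sqrt d\le1/T$. Let $\Phi_t=\|\mathbf x_t-\mathbf u\|^2_{\hat V_{t-1}}$. Condition 1 gives
$$\|\mathbf x_t-\mathbf u\|^2_{\hat V_t}\le\Phi_t+\big(\mathbf g_t^\top(\mathbf x_t-\mathbf u)\big)^2+2/T.$$
The middle term cancels against the curvature in (1), and we obtain
$$f_t(\mathbf x_t)-f_t(\mathbf u)\le\frac\beta2\Big(\Phi_t-\Phi_{t+1}+\frac3T\Big)+\frac1{2\beta}\|\mathbf g_t\|^2_{\hat V_t^{-1}}.$$
The first terms sum to at most $7\beta/2\le1$.

For the second terms, let $\Sigma_t=I+\sum_{j\le t}\mathbf g_j\mathbf g_j^\top$. Condition 2 says that $\hat V_t\succeq\Sigma_t/2$. Hence
$$\tfrac12\|\mathbf g_t\|^2_{\hat V_t^{-1}}\le\mathbf g_t^\top\Sigma_t^{-1}\mathbf g_t=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$
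Thus $R(T)\le1+\beta^{-1}\log\det\Sigma_T$. Hadamard's inequality gives the first bound of the theorem, and concavity of the logarithm gives the second. ∎

## B Proof of Theorem 2

### B.1 Setup shared with Theorem 4

Let $\Gamma$ denote the standard Gaussian law in the relevant dimension. Besides Pinsker's inequality, we use four standard facts.

- **(F1)** (Donsker–Varadhan.) For bounded $Y$, $\;\mathbb E_\nu Y\le \mathrm{KL}(\nu\|\Gamma)+\log\mathbb E_\Gamma e^Y$.
- **(F2)** Let the $X_j$ be independent with law $\Gamma$, let $S$ take at most $2^M$ values, and let $\nu_j$ be the law of $X_j$ given $S$. Then $\sum_j\mathbb E\,\mathrm{KL}(\nu_j\|\Gamma)\le M$. The left side is a sum of mutual informations, which by independence is at most the entropy of $S$.
- **(F3)** (Davidson and Szarek, 2001.) For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the events $\sigma_{\max}>\sqrt a+\sqrt b+\tau$ and $\sigma_{\min}<\sqrt a-\sqrt b-\tau$ has probability at most $e^{-\tau^2/2}$.
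- **(F4)** In $\mathbb R^h$, every ball of radius $\sqrt h/e$ has $\Gamma$-measure at most $e^{-h/2}$. This follows by multiplying its volume, at most $(2\pi/e)^{h/2}$, by the largest value of the density.

Set $n=\lfloor d/s\rfloor$, $m=2\lfloor s/(4P)\rfloor$ and $\gamma=1/(8P)$. The hypotheses of either theorem force $s\ge CP^4$, so
$$\frac s{4P}\le m\le\frac s{2P},\qquad\frac d{8P}\le nm\le\frac d{2P}.$$

**Hidden matrices.** Split the first $ns$ coordinates into $n$ blocks of size $s$. Every feature will be supported on one block. For each *level* $p\in[P]$ and block $i\in[n]$, draw an independent standard Gaussian matrix $Z_{p,i}\in\mathbb R^{m\times s}$.

**Comparator.** Fix a unit vector $\mathbf e\in\mathbb R^s$ and let $\kappa=(48n)^{-1/2}$. Let $\mathbf e_i'$ be the projection of $\mathbf e$ onto the common kernel of $Z_{1,i},\dots,Z_{P,i}$. Define $\mathbf u$ blockwise by $\mathbf u_i=\kappa\,\mathbf e'_i/\|\mathbf e_i'\|^2$. The variable $\|\mathbf e'_i\|^2$ has law $\mathrm{Beta}(\frac{s-Pm}2,\frac{Pm}2)$, so $\mathbb E\|\mathbf e_i'\|^{-2}=\frac{s-2}{s-Pm-2}\le3$. With Markov's inequality,
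$$Z_{p,i}\mathbf u_i=\mathbf 0,\qquad\mathbf e^\top\mathbf u_i=\kappa,\qquad\Pr[\|\mathbf u\|>1]\le\tfrac1{16}.\tag{4}$$

**Clock.** Given integers $k,\rho\ge1$, consider $nk\rho^P$ time steps. For each $p\ge2$, cut them into consecutive *$p$-periods* of length $nk\rho^{p-1}$. Thus a 2-period has $nk\rho$ steps, a $p$-period with $p\ge3$ consists of $\rho$ periods of level $p-1$, and there are $\rho$ periods of level $P$.

### B.2 The adversary

Take $\rho=\lceil(32PT/d)^{1/(P-1)}\rceil$ and $k=\lfloor m/(2\rho)\rfloor$. Since $\rho\le128(T/d)^{1/(P-1)}$, the hypothesis on $M$ gives
$$k\ge\frac m{4\rho}\ge\frac s{16P\rho}\ge2^{-11}CP^3\frac Md,\qquad k\rho\le\frac m2,\qquad nk\rho^P\ge T.\tag{5}$$

Each level $p\ge2$ has a standard Gaussian *sketch* $W_p\in\mathbb R^{k\times m}$, redrawn at the start of every $p$-period. Level 1 has a standard Gaussian sketch $W_1\in\mathbb R^{1\times m}$, redrawn in every round.

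The rounds visit the blocks cyclically, and one cycle is a *sweep*. In a round that visits block $i$, write $\mathbf x$ for block $i$ of $\mathbf x_t$, and $Z_p$ for $Z_{p,i}$. The *active rows* are the rows of $W_1Z_1,\dots,W_PZ_P$. The adversary acts as follows.

- If $\mathbf e^\top\mathbf x\le\kappa/2$, it plays the feature $\mathbf e$ with label $1$.
- Otherwise it scales the active rows to unit length. It plays the one, $\mathbf a$, that maximizes $|\mathbf a^\top\mathbf x|$, with label $-\mathrm{sign}(\mathbf a^\top\mathbf x)$.

Let $\Delta_t=f_t(\mathbf x_t)-f_t(\mathbf u)$. By (4), $\Delta_t\ge\kappa/8$ in the first case, and $\Delta_t\ge|\mathbf a^\top\mathbf x|/2$ in the second.

It remains to show that some active row is violated. The idea is that a $p$-period exposes at most half of level $p-1$. A learner that keeps $Z_{p-1}\mathbf x$ small must therefore stay near a low-dimensional subspace fixed by its memory. On that subspace, the new sketch $W_p$ detects any violation of level $p$.

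**Lemma 2.** *Let $\Lambda=84\sqrt{s/k}$. On average over the rounds of any complete sweep, the following hold together with probability at least $3/4$:*

- *(a) $\|W_p\|\le3\sqrt m$ and $\|Z_p\|\le3\sqrt s$ for all $p$;*
- *(b) $\|Z_1\mathbf x\|\le16\,|W_1Z_1\mathbf x|$;*
- *(c) $\|Z_p\mathbf x\|\le2\|W_pZ_p\mathbf x\|_\infty+\Lambda\|Z_{p-1}\mathbf x\|$ for all $p\ge2$;*
- *(d) $\|Z_P\mathbf x\|\ge\sqrt m\,\|\mathbf x\|/4$.*

Suppose that (a)–(d) hold in a round of the second kind, so that $\|\mathbf x\|\ge\kappa/2$. Chaining (b), (c) and (d) gives
$$\frac{\sqrt m\,\kappa}8\le17\Lambda^{P-1}\max_p\|W_pZ_p\mathbf x\|_\infty.$$
By (a), every active row has norm at most $9\sqrt{ms}$. Hence, in a round of either kind, (a)–(d) imply
$$\Delta_t\ge\Delta:=\frac{\kappa}{2448\sqrt s\,\Lambda^{P-1}}.$$
We have $\kappa/\sqrt s\ge(48d)^{-1/2}$. By (5) and the choice of $\rho$,
$$\Lambda^{2(P-1)}\le(84^2\cdot16P\rho)^{P-1}\le(84^2\cdot32P)^{P}\,T/d.$$
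So $\Delta\ge4(CP)^{-P/2}T^{-1/2}$ for large $C$.

Finally, modify the adversary so that it plays $(\mathbf 0,0)$ throughout if $\|\mathbf u\|>1$. The regret is then zero on that event, and the game is unchanged on its complement. Recall that $\Delta_t\ge0$ always, and that at least $T/2$ rounds lie in complete sweeps. By Lemma 2 and (4),
$$\mathbb E[R(T)]\ge\sum_t\mathbb E\big[\Delta_t\mathbf 1\{\|\mathbf u\|\le1\}\big]\ge\frac T2\Big(\frac34-\frac1{16}\Big)\Delta\ge(CP)^{-P/2}\sqrt T.$$
For a deterministic learner, fix a realization on which the regret is at least its mean. ∎

## C Proof of Corollary 3

For the first claim, take $P=1+\lceil2a/b\rceil$. Then $(T/d)^{1/(P-1)}\le d^{b/2}$, so Theorem 2 applies for large $d$.

For the second, take $P=1+\lceil\varepsilon\log T/\log\log T\rceil$. Then $T^{1/(P-1)}\le(\log T)^{1/\varepsilon}$, and $CP\le\log T$ for large $T$. So Theorem 2 applies, and $(CP)^{P/2}\le T^{\varepsilon/2}\log T\le T^\varepsilon$. ∎

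## D Proof of Lemma 2

The following lemma converts a bound on information into a bound on dimension.

**Lemma 3.** *Let $\nu$ be a law on $h\times s$ matrices, with $\gamma h\ge4$. There is a subspace $U\subseteq\mathbb R^s$ with $\dim U\le4\,\mathrm{KL}(\nu\|\Gamma)/(\gamma h)$ such that, for every $\mathbf x$,*
$$\Pr_{Z\sim\nu}\Big[\|Z\mathbf x\|<\frac{\sqrt h}e\,\mathrm{dist}(\mathbf x,U)\Big]\le\gamma.$$

*Proof.* Start from $U_0=\{\mathbf 0\}$. While some $\mathbf x_l$ violates the inequality for $U_{l-1}$, set $U_l=\mathrm{span}(U_{l-1},\mathbf x_l)$, and let $E_l$ be the corresponding event. Each step raises the dimension, so the process stops, say after $D$ steps.

Under $\Gamma$, condition on the restriction of $Z$ to $U_{l-1}$. This determines $E_1,\dots,E_{l-1}$, and leaves $Z\mathbf x_l$ Gaussian with covariance $\mathrm{dist}(\mathbf x_l,U_{l-1})^2I$. By (F4), $E_l$ has conditional probability at most $e^{-h/2}$. Hence $Y=\frac h2\sum_l\mathbf 1_{E_l}$ satisfies $\mathbb E_\Gamma e^Y\le2^D$, whereas $\mathbb E_\nu Y\ge\gamma hD/2$. By (F1),
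$$\gamma hD/2\le\mathrm{KL}(\nu\|\Gamma)+D\log2\le\mathrm{KL}(\nu\|\Gamma)+\gamma hD/4.\qquad∎$$

We now bound the failure probability of each part of Lemma 2.

**Parts (a) and (b).** By (F3), part (a) fails with probability at most $2Pe^{-m/2}$. The row $W_1$ is independent of $Z_1\mathbf x$, so (b) fails with probability at most $1/16$.

**Part (d).** All level-$P$ sketches together have $k\rho\le m/2$ rows. Let $Q\in\mathbb R^{m\times m/2}$ have orthonormal columns orthogonal to these rows. Then $Q^\top Z_P$ is standard Gaussian and independent of all decisions of the learner. Since $\|Z_P\mathbf x\|\ge\|Q^\top Z_P\mathbf x\|$ and $e\sqrt2\le4$, fact (F4) shows that (d) fails with probability at most $e^{-m/4}$.

**Part (c).** Fix $p\ge2$ and the $p$-period containing the sweep. Let $S$ be the state at the start of this period, and $W_p$ its sketch. Let $\mathcal R$ consist of:

- the learner's tape and all sketches other than $W_p$;
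- all hidden matrices of levels other than $p-1$;
- all level-$(p-1)$ rows that are active during the period.

In each block $i$, the last item involves at most $k\rho\le m/2$ sketch rows. Choose $Q_i\in\mathbb R^{m\times m/2}$ with orthonormal columns orthogonal to them, and put $Z_i'=Q_i^\top Z_{p-1,i}$. The construction has three properties.

1. Given $\mathcal R$, the matrices $Z_1',\dots,Z_n'$ are independent and standard Gaussian.
2. The sketch $W_p$ is independent of $(S,\mathcal R,Z_1',\dots,Z_n')$.
3. Every decision in the period is a function of $(S,\mathcal R,W_p)$, since the adversary consults only the decision and the active rows.

Let $\nu_i$ be the law of $Z_i'$ given $(S,\mathcal R)$. Call block $i$ *light* if $\mathrm{KL}(\nu_i\|\Gamma)\le\gamma mk/128$. By property 1, (F2), Markov's inequality and (5),
$$\frac1n\sum_i\Pr[i\text{ is not light}]\le\frac{128M}{\gamma nmk}\le\frac{2^{24}}{CP}.$$

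Condition on $(S,\mathcal R)$, and consider the round that visits a light block $i$. Lemma 3, with $h=m/2$, gives a subspace $U$ of dimension at most $k/16$. Write $\mathbf x=\mathbf y+\mathbf h$ with $\mathbf y\in U$ and $\mathbf h\perp U$. By properties 2 and 3, conditioning further on $W_p$ fixes $\mathbf x$ and leaves the law of $Z_i'$ equal to $\nu_i$. So, except with probability $\gamma$,
$$\|\mathbf h\|\le\frac{e\,\|Z_i'\mathbf x\|}{\sqrt{m/2}}\le\frac{4\|Z_{p-1}\mathbf x\|}{\sqrt m}.\tag{6}$$
The subspace $Z_pU$ is fixed given $(S,\mathcal R)$, while $W_p$ is still standard Gaussian. By (F3), except with probability $e^{-k/32}$, we have $\|W_p\mathbf v\|\ge\frac{\sqrt k}2\|\mathbf v\|$ for all $\mathbf v\in Z_pU$. If (a) also holds, then
$$\|Z_p\mathbf x\|\le\frac2{\sqrt k}\big(\|W_pZ_p\mathbf x\|+\|W_pZ_p\mathbf h\|\big)+\|Z_p\mathbf h\|\le2\|W_pZ_p\mathbf x\|_\infty+21\sqrt{\frac{ms}k}\,\|\mathbf h\|.$$
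Substituting (6) gives (c) at level $p$.

The average failure probability is therefore at most
$$2Pe^{-m/2}+\frac1{16}+e^{-m/4}+P\Big(\gamma+e^{-k/32}+\frac{2^{24}}{CP}\Big).$$
Since $P\gamma=1/8$ and $m\ge k\ge2^{-11}CP^3$, this is at most $1/4$ for large $C$. ∎

## E Proof of Theorem 4

We pass through online classification. A *classifier* sees a feature, guesses its label $b\in\{\pm1\}$, sees $b$, and updates its state. Its memory is measured as in Definition 2.

**Lemma 4.** *Let $0<\mu\le512^{-1/2}$ and $H=\lfloor1/(512\mu^2)\rfloor$. For every forecaster that uses $M$ bits, there is a classifier that uses $M$ bits and has the following property. Let $KH\le T$, and let $\mathbf u$ and $(\mathbf a_t,b_t)_{t\le K}$ be random and independent of its tape. Suppose that each $\mathbf a_t$ is $s$-sparse, that $\mathbf a_t^\top\mathbf u=\mu b_t$, and that each of the events $\|\mathbf a_t\|>1$ and $\|\mathbf u\|>1$ has probability at most $1/16$. If the classifier makes at least $K/4$ mistakes in expectation, then the forecaster has expected regret at least $2^{-16}K$ on some fixed sequence.*

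We use the setup of Appendix B.1 with
$$k=\Big\lceil\frac{32M}{\gamma^2nm}\Big\rceil,\quad\rho=\Big\lfloor\frac{\gamma m}{8k}\Big\rfloor,\quad K=nk\rho^P,\quad\sigma=\frac{32\sqrt k}{\gamma^2},\quad r=\frac{\gamma^2}{16\sqrt s},\quad\lambda=\frac{r^{P-1}}8.$$
The hypothesis on $M$ gives $k\le64M/(\gamma^2nm)$ and $\rho\ge sd/(2^{24}P^5M)\ge1$.

Let $\mathbf z_{p,i,j}$ be row $j$ of $Z_{p,i}$. For $p\ge2$, cut each $p$-period into $k$ equal *slots*, and draw for that period independent uniform indices $j_1,\dots,j_k\in[m]$. During slot $l$, the *list* $\mathcal L_p$ is $(j_1,\dots,j_{l-1})$.

A *depth-$p$ example* at time $t$ is generated as follows. Independently and uniformly, draw a block $i$, a label $b$, and indices $J_1,\dots,J_p\in[m]$. Draw an independent $\mathcal N(0,\sigma^2)$ coefficient $c_{q,l}$ for each list entry. The feature is supported on block $i$, where it equals
$$\mathbf a=b\lambda\mathbf e+\sum_{q=2}^Pr^{q-1}\sum_{l}c_{q,l}\,\mathbf z_{q,i,\mathcal L_q(l)}+\sum_{q=1}^pr^{q-1}\mathbf z_{q,i,J_q}.\tag{7}$$
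The stream consists of one depth-1 example at each time $t\le K$. Deeper examples appear only in the analysis.

**Lemma 5.** *On this stream, every classifier that uses $M$ bits makes at least $K/4$ mistakes in expectation.*

The terms of a depth-1 example are uncorrelated, and $r^2\sigma^2s=4k$. Hence $\mathbb E\|\mathbf a\|^2\le1+s+5k^2\le7sk$. Divide all features by $\sqrt{112sk}$, which does not affect Lemma 5. By Markov's inequality and (4), the distributional conditions of Lemma 4 hold with $\mu=\kappa\lambda/\sqrt{112sk}$. So $H=O(dk\,r^{-2(P-1)})$.

To check the horizon, note that our parameters satisfy
$$Kk\le\frac{\gamma nm}8k\rho^{P-1}\le64PM\rho^{P-1},\qquad\frac\rho{r^2}\le\frac{snm^2}{\gamma M}\le\frac2P\cdot\frac{s^2d}M.$$
Since $P(2/P)^{P-1}\le2$, we get $KH\le CdM(s^2d/M)^{P-1}\le T$. Lemmas 4 and 5 now give expected regret at least $2^{-16}K$, where
$$K\ge\frac{\gamma nm}{16}\rho^{P-1}\ge\frac{d}{2^{10}P^2}\Big(\frac{sd}{2^{24}P^5M}\Big)^{P-1}.\qquad∎$$

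## F Proof of Lemma 5

We use a hybrid argument. Let $\pi_p(t)$ be the probability, over all randomness, that the classifier in its state at time $t$ mislabels a fresh depth-$p$ example. We prove that
$$\pi_P(t)\ge\frac38\ \text{ for all }t,\qquad\frac1K\sum_{t\le K}\big(\pi_p(t)-\pi_{p-1}(t)\big)\le\gamma\ \text{ for all }p\ge2.\tag{8}$$
The average of $\pi_1(t)$ is then at least $\frac38-P\gamma=\frac14$, as required.

**The top level.** Only $k\rho\le m/16$ indices are ever drawn for $\mathcal L_P$. With probability at least $15/16$, the index $J_P$ is not among them. In that case $\mathbf z_{P,i,J_P}$ is independent of the state, the tape and the other terms of (7). The two labels then give Gaussian laws with covariance $r^{2(P-1)}I$ and means $2\lambda$ apart. By Pinsker's inequality, their total variation distance is at most $1/8$. Thus $\pi_P(t)\ge\frac{15}{16}\cdot\frac7{16}\ge\frac38$.

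**Expressing one hybrid step.** Fix $p\ge2$, a $p$-period with indices $j_1,\dots,j_k$, and times $t_1,\dots,t_k$ at the same position in its $k$ slots. Such tuples partition $[K]$, so it suffices to bound the average gap over one tuple.

Call a pair $(i,j)\in[n]\times[m]$ *exposed* in the following cases. If $p=2$, it is the pair $(i,J_1)$ of an example presented during the period. If $p\ge3$, the index $j$ is drawn for $\mathcal L_{p-1}$ during the period. Either way, at most $nk\rho\le\gamma nm/8$ pairs are exposed.

Let $S$ be the state at the start of the period. Let $\mathcal R$ contain the tape, all blocks, labels, indices and coefficients drawn for the stream, and all hidden rows except the unexposed $\mathbf z_{p-1,i,j}$. Given $\mathcal R$, the unexposed rows are independent standard Gaussians. All states during the period are functions of $(S,\mathcal R)$.

Take a depth-$(p-1)$ example at time $t_l$ in block $i$, and replace its fresh row $\mathbf z_{p-1,i,J_{p-1}}$ by a vector $\mathbf x$. Let $\psi_{i,l}(\mathbf x)\in[0,1]$ be the probability of a mistake on it, over the remaining fresh draws. This function is determined by $(S,\mathcal R)$. Put $\mathbf v_{i,l}=r\,\mathbf z_{p,i,j_l}$ and
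$$Y_i(\mathbf x)=\sum_{l=1}^k\big[\psi_{i,l}(\mathbf x+\mathbf v_{i,l})-\psi_{i,l}(\mathbf x)\big].$$
The index $j_l$ is uniform and has not been used by time $t_l$, so it can play the role of $J_p$. Therefore
$$\sum_{l=1}^k\big(\pi_p(t_l)-\pi_{p-1}(t_l)\big)=\frac1{nm}\sum_{i,j}\mathbb E\,Y_i(\mathbf z_{p-1,i,j}).\tag{9}$$

**A moment bound under $\Gamma$.** Fix $(S,\mathcal R)$ and $i$, and drop $i$ from the notation. Let $N=4/\gamma$ and $\tau=\gamma/4$. Let $\xi_1,\dots,\xi_k$ be independent and uniform on $\{-N,\dots,N\}$, and set $\mathbf w=\sum_l\xi_l\mathbf v_l$.

At time $t_l$, the list $\mathcal L_p$ adds independent $\mathcal N(0,\sigma^2)$ multiples of $\mathbf v_1,\dots,\mathbf v_{l-1}$ to the argument of $\psi_l$. By Pinsker's inequality, shifting that argument by $\sum_{l'<l}\xi_{l'}\mathbf v_{l'}$ changes $\psi_l$ by at most $N\sqrt k/(2\sigma)=\gamma/16$. So for every $\mathbf x$,
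$$Y(\mathbf x+\mathbf w)\le\frac{k\gamma}8+\sum_lX_l,\qquad X_l:=\psi_l\Big(\mathbf x+\mathbf v_l+\sum_{l'\ge l}\xi_{l'}\mathbf v_{l'}\Big)-\psi_l\Big(\mathbf x+\sum_{l'\ge l}\xi_{l'}\mathbf v_{l'}\Big).$$
The variable $X_l$ lies in $[-1,1]$ and depends only on $\xi_l,\dots,\xi_k$. Its average over $\xi_l$ telescopes, and is at most $1/(2N+1)\le\gamma/8$. Integrating out $\xi_1,\xi_2,\dots$ in turn with Hoeffding's lemma gives
$$\log\mathbb E_\xi\, e^{\tau Y(\mathbf x+\mathbf w)}\le k\tau\Big(\frac\gamma8+\frac\gamma8+\frac\tau2\Big)=\frac{3k\tau\gamma}8.$$
Now let $\mathbf x\sim\Gamma$. The law of $\mathbf x+\mathbf w$ has density $\mathbf z\mapsto\mathbb E_\xi\exp(\mathbf w^\top\mathbf z-\|\mathbf w\|^2/2)$ with respect to $\Gamma$. Since $\mathbb E_\xi\mathbf w=\mathbf 0$, Jensen's inequality bounds this density below by $\exp(-\mathbb E_\xi\|\mathbf w\|^2/2)$. Hence
$$\log\mathbb E_\Gamma\, e^{\tau Y}\le\frac{3k\tau\gamma}8+\frac{N^2}2\sum_l\|\mathbf v_l\|^2.\tag{10}$$

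**Conclusion.** Since $Y_i\le k$, the exposed pairs contribute at most $k\gamma/8$ to (9). For each unexposed pair, apply (F1) to $\tau Y_i$ and the law of $\mathbf z_{p-1,i,j}$ given $(S,\mathcal R)$. Then use (F2), (10) and $\mathbb E\|\mathbf v_{i,l}\|^2=r^2s$. This gives
$$\frac1k\sum_l\big(\pi_p(t_l)-\pi_{p-1}(t_l)\big)\le\frac\gamma8+\frac M{\tau nmk}+\frac{3\gamma}8+\frac{N^2r^2s}{2\tau}\le\frac{6\gamma}8,$$
where the second and fourth terms are each at most $\gamma/8$ by the choice of $k$ and $r$. This proves (8). ∎

## G Proof of Lemma 4

The classifier stores the state of the forecaster and devotes $H$ rounds to each example.

To *update* on $(\mathbf a,b)$ with $\|\mathbf a\|\le1$, it feeds the forecaster the feature $\mathbf a$ for $H$ rounds, with independent $\pm1$ labels of mean $\mu b$. If $\|\mathbf a\|>1$, it feeds $(\mathbf 0,0)$ instead.

To *guess* the label of $\mathbf a$ with $\|\mathbf a\|\le1$, it runs a temporary copy of the forecaster for $H$ rounds on $\mathbf a$ with fair $\pm1$ labels. It outputs the sign of the prediction in a uniformly random one of these rounds. If $\|\mathbf a\|>1$, it outputs $1$.

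Consider the stream fed during the updates, padded to length $T$ with $(\mathbf 0,0)$. If $\|\mathbf u\|>1$, replace the whole stream by $(\mathbf 0,0)$ and $\mathbf u$ by $\mathbf 0$. In every round, the conditional mean of the label is the inner product of the feature with $\mathbf u$. So the expected regret is at least the sum over rounds of $\frac14\mathbb E(\hat y-\mathbf a^\top\mathbf u)^2$.

By Pinsker's inequality, $H$ fair labels and $H$ labels of mean $\pm\mu$ are within total variation distance $\sqrt{H\mu^2/2}\le1/32$. Call a round *costly* if both norm bounds hold and the prediction has the wrong sign. Among the first $KH$ rounds, the expected fraction of costly ones is at least $\frac14-\frac2{16}-\frac1{32}=\frac3{32}$. Each contributes at least $\mu^2/4$. Since $H\mu^2\ge2^{-10}$, the expected regret is at least $2^{-16}K$.

The stream is independent of the forecaster's tape, so some fixed realization attains this bound. ∎

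## H Learners with Fewer than $d$ Bits

We prove the claim in Remark 3. Let $M\le d/8$ and $T\ge d$. Draw $\mathbf b\in\{\pm1\}^d$ uniformly, and present uniformly random coordinate vectors, labelled by the corresponding entries of $\mathbf b$. As in (F2), the state carries on average at most $M/d$ nats about the next label, given the tape. By Pinsker's inequality, each guess is wrong with probability at least $\frac12-\sqrt{M/(2d)}\ge\frac14$. Lemma 4, with $\mu^2=1/(512d)$, $\mathbf u=\mu\mathbf b$ and $K=\lfloor T/d\rfloor$, gives regret $\Omega(T/d)$. ∎
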